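# Certification for μ-calculus without the product game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give certificates for μ-calculus model checking on finite systems that a randomized checker verifies in time $O(|T|+|S||\phi|)$. Here $|S|$ is the number of states, $|T|$ the number of states and transitions, and $|\phi|$ the length of the formula. The model checking game, which earlier checkers traverse, can have $\Theta(|T||\phi|)$ edges. A certificate is a suitably sorted winning strategy together with one polynomial. For a fixed set of actions, the checker needs only a secret digest of the transitions, which has $O(|S|)$ words and can be reused across formulas.

We also bound the size of certificates in any format, for deterministic checkers that have little memory and read labelled transitions in arbitrary order. For formulas of length $\Theta(\ell)$ with $\log^2|S|\le \ell\le |S|^{1/4}$, one-pass checkers with at most $\sqrt{|S|}$ bits of memory need labels of $\Omega(\ell\log|S|\log \ell)$ bits. Succinct progress measures attain this bound, and randomization removes the factor $\log \ell$.

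## 1 Introduction

We study how cheaply an independent checker can confirm the verdict of a μ-calculus model checker.

Hofmann and Rueß [12] use partial winning strategies in the model checking game as certificates. They aim at a small trusted checker next to an untrusted model checker, for instance inside a proof assistant or at the consumer of proof-carrying code. A strategy has $O(|S||\phi|)$ entries. Checking it, however, means following every move that it leaves to the opponent, and there can be $\Theta(|T||\phi|)$ such moves. This is as costly as evaluating an alternation-free formula from scratch. The checker must also have the whole transition relation at hand.

Our main result removes both requirements for randomized checkers (Theorem 2 and Corollary 1). For a fixed set of actions, one pass over the transitions produces a secret digest of $O(|S|)$ words. Afterwards a certificate for a formula $\phi$ of any alternation depth is checked in time $O(|S||\phi|)$, without access to the transitions. Correct certificates are always accepted. False claims are accepted with inverse polynomial probability, and no cryptographic assumption is used.

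The saving over the size of the game is the average out-degree. On dense systems with $|\phi|=\Theta(|S|)$, checking time drops from cubic to quadratic, which is linear in the input. The simulation preorder can likewise be certified in quadratic time (Corollary 2). The trade-off we obtain between digest size and certificate size is optimal up to logarithmic factors (Proposition 1).

Our second result concerns deterministic checkers with little memory, which see the certificate as labels attached to states. When the transitions arrive in arbitrary order, succinct progress measures are optimal up to a constant factor among all such labellings, in the parameter range of Theorem 3. If the checker sees all successors of a state together, our lower bound is weaker by a factor $\log\log|S|$. We do not close this gap.

Earlier certificates rest on the correspondence between the μ-calculus and parity games [8]. They include the deductive proofs of Namjoshi [19] and the progress measures of Jurdziński and Lazić [13], which take $O(\log N\log d)$ bits per position for $N$ positions and $d$ priorities. A strategy without further annotation can be checked within a factor $O(\log d)$ of the size of the game [14]. Czerwiński et al. [7] show that the universal trees behind progress measures must have quasi-polynomial size. Their result does not cover checkers that use the names of states or carry information from one transition to the next.

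The algebraic step of our checker is the inner product protocol of Aaronson and Wigderson [1], in the streaming form of Chakrabarti et al. [4]. The closest applications we know are the verification of acyclicity by Chakrabarti, Ghosh and Thaler [5] and the certificates for context-free reachability of Chistikov, Majumdar and Schepper [6]. The batch evaluation protocol of Williams [20], developed further in [2], could replace this step at the cost of logarithmic factors, but it does not by itself provide a reusable digest.

Our contribution on this side is to reduce the parity condition for all subformulas to a single inner product with the transition relation, whose other factor can be fingerprinted in linear time. The order we put on positions is a weak topological order in the sense of Bourdoncle [3]. The level-by-level counting in our lower bound is inspired by bounds for distance labels [9] and for the distributed verification of minimum spanning trees [15].

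Section 2 fixes notation. Section 3 introduces sorted strategies and a description of games that omits the transitions. Section 4 presents the checker, and Section 5 treats checkers with little memory.

## 2 Syntax and Semantics

Formulas over propositions $P$, variables $X$ and a finite nonempty set $A$ of actions are generated by

$$\phi ::= X \mid P \mid \neg P \mid \phi\wedge\phi \mid \phi\vee\phi \mid \langle a\rangle\phi \mid [a]\phi \mid \mu X.\phi \mid \nu X.\phi .$$

The formulas to be checked are closed, and $|\phi|$ is the number of nodes in the syntax tree.

A system $T$ has a finite set $S$ of states, a relation $\xrightarrow{a}\ \subseteq S\times S$ for each $a\in A$, and a set of true propositions at each state. The relations need not be total. The set $[\![\phi]\!]\subseteq S$ is defined as usual: $\langle a\rangle$ and $[a]$ quantify over some and all $a$-successors, and $\mu$ and $\nu$ denote least and greatest fixpoints.

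Running times refer to a unit-cost RAM with words of logarithmic length. Looking up a proposition at a state takes constant time. So do addition, multiplication and sampling in a prime field $\mathbb F_p$, where $p$ is fixed in advance and occupies $O(1)$ words. Logarithms are binary unless a base is shown.

## 3 Parity Games

A parity game is a finite directed graph whose positions $v$ each belong to Player 0 or Player 1 and carry a priority $\Omega(v)\in\mathbb N$. The owner of the current position chooses the next edge, and loses if there is none. Player 0 wins an infinite play if the largest priority seen infinitely often is even.

A *partial winning strategy* [12] consists of a set $D$ of positions and a move for each position of Player 0 in $D$. Every play that starts in $D$ and follows these moves must stay in $D$ and be won by Player 0.

### 3.1 Sorted strategies

A *listing* is a sequence $v_1,\dots,v_N$ of distinct positions, with a move for each listed position of Player 0. Its *active edges* are these moves and all edges that leave listed positions of Player 1. Put $\mathrm{rk}(v_i)=i$ and

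$$
\mathrm{low}(v)=
\begin{cases}
N+1 & \text{if } v \text{ is not listed},\\
i+1 & \text{if } v=v_i \text{ and } \Omega(v) \text{ is odd},\\
1+\max\bigl(\{0\}\cup\{j<i \mid \Omega(v_j)>\Omega(v)\}\bigr) & \text{if } v=v_i \text{ and } \Omega(v) \text{ is even}.
\end{cases}
$$

One scan with a stack of decreasing priorities computes $\mathrm{low}$ in linear time. The listing is *sorted* if every active edge $u\to v$ satisfies

$$\mathrm{rk}(u)\ \ge\ \mathrm{low}(v). \tag{1}$$

**Lemma 1.** *A sorted listing is a partial winning strategy. Conversely, every partial winning strategy can be arranged into a sorted listing in polynomial time.*

*Proof.* By (1), active edges end in listed positions. Plays therefore stay in the listing, and Player 0 always has a move. It remains to show that every cycle of active edges has an even largest priority.

Let $v_l$ have the largest priority on such a cycle. The cycle contains an edge $v_i\to v_j$ with $i\le l\le j$. Indeed, if no rank on the cycle exceeds $l$, take the edge entering $v_l$. Otherwise take an edge from a rank at most $l$ to a rank above $l$.

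Since $\mathrm{low}(v_j)\le i\le j$, the priority of $v_j$ is even, and no position with rank between $i$ and $j$ has a larger priority. Hence $\Omega(v_l)=\Omega(v_j)$ is even.

For the converse, let $H$ be a graph in which every cycle has an even largest priority. By induction we order its vertices so that, for each edge $v_i\to v_j$ with $i\le j$, the priority of $v_j$ is even and maximal among $v_i,\dots,v_j$. This property is equivalent to (1).

Arrange the strongly connected components consecutively, so that edges between components lead to earlier ones. A component without edges is a single vertex. In any other component every vertex lies on a cycle, so the largest priority is even. Remove the vertices of that priority, order the rest inductively, and append the removed vertices. Edges of the component that end in a removed vertex have the required property. Edges from a removed vertex to the rest lead downwards. The remaining edges are covered by the induction hypothesis. ∎

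*Example 1.* Let $x,y,z$ be positions of Player 1 with priorities $1,2,3$ and edges $x\to y$, $y\to x$, $z\to x$. In the listing $x,y,z$ the values of $\mathrm{low}$ are $2,1,4$, so the listing is sorted. An additional edge $y\to z$ would close a losing cycle, and it violates (1) because $2<4$.

### 3.2 Games over a transition system

A *game scheme* $G$ over $S$ and $A$ consists of

- positions, with their owners and priorities;
- a list of *explicit edges*;
- a list of *bundles* $(a,f,g)$, where $a\in A$ and $f,g$ are arrays mapping states to positions.

The game $G(T)$ has the explicit edges and, for each bundle $(a,f,g)$ and each transition $s\xrightarrow{a}t$, the edge $f(s)\to g(t)$. The *size* of the scheme is

$$L=\#\text{positions}+\#\text{explicit edges}+|S|\cdot\#\text{bundles}.$$

It does not depend on the transitions.

The scheme $G_\phi$ of a formula has positions $(s,\psi)$, where $\psi$ is a node of the syntax tree. Player 0 owns disjunctions, diamonds and literals that are false at $s$. Player 1 owns the rest. Explicit edges keep the state fixed. They lead from $\wedge$ and $\vee$ to their operands, from a binder to its body, and from a variable to its binder. A node $\psi=\langle a\rangle\psi'$ or $\psi=[a]\psi'$ contributes the bundle with $f(s)=(s,\psi)$ and $g(t)=(t,\psi')$.

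Each binder receives the least priority that exceeds those of all binders inside it and is odd for $\mu$ and even for $\nu$. Other nodes have priority 0. The scheme has size $O(|S||\phi|)$ and can be built in that time.

We use the following standard facts [8]; see also [12].

**Theorem 1.** *Every position of a parity game is won by one of the players, and Player 0 has a partial winning strategy defined on all positions that she wins. Moreover, $s\in[\![\phi]\!]$ if and only if Player 0 wins $G_\phi(T)$ from $(s,\phi)$.*

Exchanging the owners and adding one to all priorities exchanges the winners. It therefore suffices to certify wins of Player 0.

## 4 Checking winning strategies against a digest

Let $n=|S|$. Fix a *width* $w$ with $1\le w\le n$ and a prime $p$, and put $R=|A|\,n\lceil n/w\rceil$.

**Theorem 2.** *A random digest of $O(w)$ words can be computed in one pass over the transitions, in time $O(|T|+R+\log p)$. There is a checker that takes this digest, a scheme $G$ of size $L<p/n$, a position $v$, and a certificate of $O(L+R)$ words. It runs in time $O(L+R)$ and has the following properties.*

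*(a) If Player 0 wins $G(T)$ from $v$, some certificate is accepted for every value of the digest.*

*(b) Suppose that a prover who knows $T$ but not the digest makes $q$ submissions, each consisting of a scheme, a position and a certificate. The prover may learn each verdict before the next submission. The probability that a position lost by Player 0 is ever accepted is at most $2qR/p$.*

### 4.1 The defect of a listing

The checker cannot look up edges, so the moves of Player 0 are given by name. A *named move* at $u$ is either the index of an explicit edge leaving $u$, or the index of a bundle $(a,f,g)$ together with states $s,t$ such that $f(s)=u$. In the second case the move leads to $g(t)$ and *uses* the triple $(a,s,t)$. A dishonest prover may use a triple that is not a transition.

Call a listing with named moves *plausible* if (1) holds for all named moves and for all explicit edges that leave listed positions of Player 1. This can be tested in time $O(L)$.

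For each triple $(a,s,t)\in A\times S\times S$ define two counts.

- $F(a,s,t)$ is the number of bundles $(a,f,g)$ for which $f(s)$ is a listed position of Player 1 and $\mathrm{rk}(f(s))<\mathrm{low}(g(t))$.
- $U(a,s,t)$ is the number of named moves that use $(a,s,t)$.

Thus $F$ counts reasons why the triple must not be a transition, and $U$ counts reasons why it must be one. Put $W=F-U$, and let $C$ be the number of moves named through bundles. The *defect* of the listing is

$$\Delta=C+\sum_{s\xrightarrow{a}t}W(a,s,t).$$

**Lemma 2.** *We have $0\le\Delta\le nL$. A plausible listing has defect 0 if and only if all triples it uses are transitions and it is a sorted listing of $G(T)$.*

*Proof.* The sum of $U$ over all triples is $C$. Hence

$$\Delta=\sum_{\text{transitions}}F(a,s,t)+\sum_{\text{non-transitions}}U(a,s,t).$$

The first sum counts the bundle edges that leave listed positions of Player 1 and violate (1). It is at most $n^2$ times the number of bundles. The second counts the moves that use a missing transition, and is at most the number of positions. Plausibility covers all other requirements. ∎

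### 4.2 The digest

Identify $S$ with $\{0,\dots,n-1\}$ and number the pairs $(a,s)$ by $e(a,s)\in\{0,\dots,|A|n-1\}$. Give the triple $(a,s,t)$ the *column* $t\bmod w$ and the *index*

$$\iota(a,s,t)=e(a,s)+|A|\,n\lfloor t/w\rfloor\ \in\{0,\dots,R-1\}.$$

Column and index together determine the triple. For $0\le c<w$ define Laurent polynomials over $\mathbb F_p$ by

$$
E_c(Z)=\sum_{\substack{s\xrightarrow{a}t\\ t\bmod w=c}} Z^{\iota(a,s,t)},
\qquad
W_c(Z)=\sum_{\substack{(a,s,t)\\ t\bmod w=c}} W(a,s,t)\,Z^{-\iota(a,s,t)},
$$

and put $\Pi=\sum_c E_cW_c$. The exponents of $\Pi$ lie strictly between $-R$ and $R$. Its constant coefficient is $\Delta-C$ modulo $p$.

The *digest* consists of a uniformly random $r\in\mathbb F_p\setminus\{0\}$, its inverse, and the values $E_0(r),\dots,E_{w-1}(r)$. Once the powers of $r$ are tabulated, each transition costs one addition.

The table $W$ is too expensive for the checker to construct. The next lemma shows that this is unnecessary.

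**Lemma 3.** *Given $r^{-1}$, the scheme and the listing, all values $W_c(r)$ can be computed in time $O(L+R)$.*

*Proof.* Tabulate $r^{-i}$ for $0\le i<R$. It suffices to compute, for every state $t$,

$$y(t)=\sum_{a,s}W(a,s,t)\,r^{-e(a,s)},$$

because $W_c(r)$ is the sum of $y(t)\,r^{-|A|n\lfloor t/w\rfloor}$ over the states $t$ in column $c$.

The contribution of $U$ takes one subtraction per named move. For the contribution of $F$, keep an accumulator $z_\beta$ for each bundle $\beta=(a,f,g)$, initially 0. For $i=1,\dots,N+1$ perform the following steps in order.

1. For each pair $(\beta,t)$ with $\mathrm{low}(g(t))=i$, add $z_\beta$ to $y(t)$.
2. If $i\le N$ and $v_i$ belongs to Player 1, then for each pair $(\beta,s)$ with $f(s)=v_i$, add $r^{-e(a,s)}$ to $z_\beta$.

When $(\beta,t)$ is processed, $z_\beta$ is the sum of $r^{-e(a,s)}$ over exactly those $s$ for which $\beta$ is counted in $F(a,s,t)$. There are at most $2L$ pairs, and they can be put into buckets by $i$ beforehand. ∎

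### 4.3 The checker

A *certificate* is a listing with named moves, together with a Laurent polynomial $\Pi'$ whose exponents lie strictly between $-R$ and $R$. The checker accepts if

1. the listing is well formed, plausible and contains $v$;
2. the constant coefficient of $\Pi'$ is $-C$;
3. $\Pi'(r)=\sum_c E_c(r)\,W_c(r)$.

*Proof (of Theorem 2).* The time bound follows from Lemma 3.

For (a), take the sorted listing provided by Theorem 1 and Lemma 1, and let $\Pi'=\Pi$. The defect is 0 by Lemma 2, so all three tests succeed for every $r$.

For (b), consider an ideal checker that replaces the third test by the identity $\Pi'=\Pi$. If it accepts, then $\Delta\equiv0\pmod p$. Since $0\le\Delta\le nL<p$, we get $\Delta=0$, and Player 0 wins from $v$ by Lemmas 2 and 1.

Fix any random choices of the prover. The verdicts of the ideal checker do not depend on $r$, so neither do the $q$ submissions made against it. The real checker gives the same verdicts unless, for one of these submissions, $\Pi'-\Pi$ is nonzero and vanishes at $r$. Each such Laurent polynomial has at most $2R-2$ nonzero roots. The probability of a deviation is therefore at most $q(2R-2)/(p-1)$. This is at most $2qR/p$ when $R\le p$, and the claim is trivial otherwise. ∎

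We now take $w=n$ and a sufficiently large prime of polynomial magnitude.

**Corollary 1.** *Fix the set of actions and a constant $c$. Both $s\in[\![\phi]\!]$ and $s\notin[\![\phi]\!]$ have certificates of $O(|S||\phi|)$ words that can be checked in time $O(|T|+|S||\phi|)$. Correct certificates are always accepted, and false claims with probability at most $(|S||\phi|)^{-c}$. Given the digest of $O(|S|)$ words and the propositions, the time is $O(|S||\phi|)$.*

One certificate for each player covers all states. Given a winning strategy, the prover sorts it in time $O(|T||\phi|^2)$. Tabulating $W$ and multiplying polynomials then yields $\Pi$ in time $\tilde O(|S|^2|\phi|)$. The saving is thus on the side of the trusted checker only.

**Corollary 2.** *For a fixed set of actions, the simulation preorder of $T$ has a certificate of $O(|S|^2)$ words that can be checked in time $O(|T|+|S|^2)$, with one-sided inverse polynomial error.*

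*Proof.* In the simulation game all priorities are 0. Player 1 moves from $(s,s')$ to $(t,s',a)$ when $s\xrightarrow{a}t$. Player 0 moves from $(t,s',a)$ to $(t,t')$ when $s'\xrightarrow{a}t'$. The first kind of move forms one bundle for each $(a,s')$, and the second forms one for each $(a,t)$. Hence $L=O(|S|^2)$. Apply Theorem 2 to both players, and test that each pair is listed for its claimed winner. ∎

For comparison, the standard algorithm for computing the preorder takes time $O(|S||T|)$ [11].

### 4.4 The size of the digest

For a fixed formula and a fixed set of actions, Theorem 2 uses a digest of $O(w)$ words and a certificate of $O(n^2/w)$ words. The following adaptation of an argument in [4] shows that the product of these sizes is essentially optimal.

**Proposition 1.** *Consider checkers for $\langle a\rangle P$ on systems with $n$ states that see the transitions only through a digest of $m$ bits, which depends on the transitions alone. Let certificates have at most $c\ge1$ bits and be chosen without knowledge of the checker's random choices. If the error is at most $1/3$, then $cm=\Omega(n^2)$. If digest and checker are deterministic, then $m\ge n^2$.*

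*Proof.* When $P$ holds only at $t$, the formula holds at $s$ if and only if $s\xrightarrow{a}t$. By trying all certificates, one recovers the whole relation from a deterministic digest.

In the randomized case, take $O(c)$ independent digests and a majority vote. The honest certificate is then rejected, and any fixed certificate for a false claim is accepted, with probability at most $2^{-c}/10$. Trying all certificates decides whether $s\xrightarrow{a}t$ with error at most $1/5$. This is a randomized one-way protocol of $O(cm)$ bits that retrieves any requested bit of a string of length $n^2$. Such a protocol needs $\Omega(n^2)$ bits [16]. ∎

## 5 Checkers with little memory

The checker of Section 4 stores the strategy. We now consider checkers that cannot, and that see each part of the certificate only beside the state to which it belongs.

A *labelling* assigns a string of $b$ bits to each state. The *description* of a state consists of its name, its propositions and its label. A labelled system is presented as a sequence of records in one of two formats.

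- *Transition format.* Each state has a record containing its description. Each transition has a record containing its action and the descriptions of both ends.
- *Successor format.* Each state has a record containing its description and, for every outgoing transition, the action and the description of the target.

A checker makes $\rho$ passes over the sequence and retains at most $M$ bits from one record to the next. Its computation is otherwise unrestricted, and may depend on $\phi$ and on a bound $n$ for the number of states.

A deterministic checker is *correct* if, for every system with at most $n$ states and every order of the records, it accepts some labelling exactly when a designated state $s_0$ satisfies $\phi$. A randomized checker must always accept some labelling if $s_0$ satisfies $\phi$. Otherwise it must accept each labelling with probability at most $1/3$.

**Proposition 2.** *In either format, every formula $\phi$ with $|\phi|\ge2$ has one-pass checkers with $O(\log(n|\phi|))$ bits of memory: a deterministic one with $b=O(|\phi|\log(n|\phi|)\log|\phi|)$, and a randomized one with $b=O(|\phi|\log(n|\phi|))$.*

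*Proof.* The label of $s$ says which positions $(s,\psi)$ belong to a partial winning strategy, and gives their moves and a *value* for each. The checker tests that $(s_0,\phi)$ is included. For each active edge, it tests that the target is included and that the two values satisfy a condition given below. It also counts the diamond moves claimed in the labels and those confirmed by transitions, and tests that the counts agree.

In the deterministic case we use succinct progress measures [13]. For at most $N$ positions and $d$ priorities, these are values of $O(\log N\log d)$ bits with a condition on single edges. The condition can be met on all edges exactly when every cycle has an even largest priority.

In the randomized case, take a sorted listing. Its rightmost position of largest priority becomes the root of a binary tree, and the parts on either side recursively form the subtrees. The value of $v$ contains its rank $i$, the interval $[x,y]\ni i$ of ranks in its subtree, the priorities $c_0,c_1\le\Omega(v)$ of its children, and a flag marking the root.

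The position $v$ *demands* $(x,i-1,c_0)$ if $x<i$, and $(i+1,y,c_1)$ if $i<y$. Unless it is the root, it *supplies* $(x,y,\Omega(v))$. The checker tests the stated inequalities, that there is exactly one root, and that supplies and demands are equal as multisets. For the last test it encodes the triples $\tau$ as field elements and compares the two products $\prod(r-\tau)$ at a random point $r$ [17]. A field of polynomial size suffices.

If the multisets agree, matching them gives every position except the root a parent with a strictly larger interval. The positions thus form a search tree on distinct ranks, in which priorities do not increase downwards. Every position with rank in $[x,y]$ lies in the subtree of $v$, and so has priority at most $\Omega(v)$.

On an active edge $u\to v$ the checker requires $\mathrm{rk}(u)>i$ if $\Omega(v)$ is odd, and $\mathrm{rk}(u)\ge x$ if it is even. This implies (1) for the listing ordered by rank. For the honest values it coincides with (1). Lemma 1 completes the proof. ∎

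**Theorem 3.** *There are formulas $\phi_\ell$ of length $\Theta(\ell)$ over one action with the following property. Fix $\varepsilon>0$ and let $n$ be sufficiently large. Suppose that $\ell\ge\log^2n$, that $\rho,M\ge1$, and that $\ell\rho M\le n^{1-\varepsilon}$. Then every correct deterministic checker for $\phi_\ell$ needs*

$$b=\Omega(\ell\log n\log\ell)$$

*in the transition format, and $b=\Omega(\ell\log n\log\ell/\log\log n)$ in the successor format. The constants depend only on $\varepsilon$.*

The first bound matches Proposition 2. The proof only splices accepting runs, so it also applies to nondeterministic checkers. In particular, the memory may hold a global part of the certificate that is visible at every record.

### 5.1 A formula for many parity conditions

Put $d=2\ell$. We use propositions $H$, $Q_1,\dots,Q_d$, and $I_i,O_i$ for $1\le i\le\ell$. Write $\Box$ for the box modality, and let $\sigma_c$ be $\mu$ for odd $c$ and $\nu$ for even $c$. Define

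$$
\begin{aligned}
\psi_i&=\nu Y.\,(\neg H\vee\Box Y)\wedge(\neg I_i\vee X_0),\\
\phi_\ell&=\sigma_dX_d.\cdots\sigma_1X_1.\,\nu X_0.\ \bigwedge_{c=1}^{d}(\neg Q_c\vee\Box X_c)\ \wedge\ \bigwedge_{i=1}^{\ell}(\neg O_i\vee\Box\psi_i).
\end{aligned}
$$

A *link* of *track* $i$ and *colour* $c$ consists of two states with a transition from the first to the second. The first satisfies exactly $I_i$ and $Q_c$. The second satisfies exactly $O_i$.

Fix integers $g\ge2$, $h\ge1$ and $K\ge2$ with $hK\le\ell$, and let $\Gamma=\{0,\dots,g-1\}$. For $u\in\Gamma^h$, write $u^{(j)}$ for $u$ with its $j$-th digit replaced by 0. Our systems have the following states and transitions.

- There is a *hub* for each $u\in\Gamma^h$.
- For each hub $u$ and each $j$ with $u_j=0$, there is a *fork* $(j,u)$, with a transition from $u$ to it.
- For each track $i$, hub $u$ and *level* $j$ with $u_j\ne0$, there are two links of track $i$, both indexed by $(i,u,j)$. The *forward link* is entered from the fork $(j,u^{(j)})$ and exits to $u$. The *backward link* is entered from $u$ and exits to $u^{(j)}$.
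- The state $s_0$ has a transition to the hub $0\cdots0$.

Hubs and forks satisfy exactly $H$, and $s_0$ satisfies exactly $O_1,\dots,O_\ell$. The transition relation is total, and there are at most $7\ell hg^h$ states.

Each link carries a *number* $y\in\{0,\dots,K-1\}$. At level $j$ its colour is

$$2\bigl((h-j)K+y\bigr)+1\ \text{ for a forward link},\qquad 2\bigl((h-j)K+y\bigr)+2\ \text{ for a backward link}.$$

All colours lie in $\{1,\dots,d\}$, and smaller levels have larger colours. Our systems differ only in these numbers.

A *table* $x$ assigns a number $x(i,\alpha)$ to each track $i$ and each word $\alpha\in\Gamma^j$, $1\le j\le h$, whose last digit is nonzero. In the system $T_x$, both links $(i,u,j)$ carry the number $x(i,u_1\cdots u_j)$.

**Lemma 4.** *The state $s_0$ satisfies $\phi_\ell$ in every $T_x$. It does not satisfy $\phi_\ell$ if some forward link has a larger number than the backward link with the same index.*

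*Proof.* In the game for $\phi_\ell$, the only choices of Player 0 are between a literal and another formula. She wins at once if the literal is true, and must take the other formula if it is false. To avoid losing at a literal, Player 1 must choose a track at $s_0$ and then follow an infinite path through links of that track.

Passing a link of colour $c$ unfolds $X_c$. Any other unfolding is of $X_0$ or some $Y$, whose binders have lower priorities. Hence Player 0 wins exactly when the largest colour passed infinitely often is even.

Each track connects the hubs strongly, since backward links reset digits and forward links set them. So $s_0$ satisfies $\phi_\ell$ if and only if, in every track, every cycle has an even largest colour.

If a forward link has a larger number than its backward link, the two give a cycle with an odd largest colour. This proves the second claim.

For the first, suppose that the largest colour on a cycle of track $i$ in $T_x$ belongs to a forward link $(i,u,j)$. The cycle has no link of a smaller level, so all its hubs share their first $j-1$ digits. It must reset digit $j$ from $u_j$ to 0. The backward link that does so also has number $x(i,u_1\cdots u_j)$, and hence a larger colour. This is a contradiction. ∎

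### 5.2 Counting the information in the labels

For a level $j$ and a suffix $\tau\in\Gamma^{h-j}$, let the *block* $(j,\tau)$ consist of the forks $(j,u)$ and the states of the forward links $(i,u,j)$ for which $u$ ends in $\tau$. The *records of the block* are those of its states and, in the transition format, those of all transitions incident with its states. Different blocks have disjoint sets of records. Fix one order, common to all our systems, in which the records of each block are consecutive.

Fix a correct checker. For each table $x$, choose a labelling of $T_x$ and an accepting run. We extract the following data.

- $\Lambda_\tau$ is the tuple of labels of the $g^j$ hubs ending in $\tau$. We use this notation also for $j=0$.
- $B_\tau$ consists of the memory contents on entering and on leaving the records of block $(j,\tau)$, in every pass. In the successor format it also contains the labels of the $g^{j-1}$ forks of the block.
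- $x_j$ is the part of the table that concerns words of length $j$.

**Lemma 5.** *For $j\ge1$ and $\tau\in\Gamma^{h-j}$, the pair $(\Lambda_\tau,B_\tau)$ determines $x_j$.*

*Proof.* Suppose that tables $x$ and $x'$ give the same pair but $x_j\ne x'_j$. Exchanging them if necessary, assume $x(i,\alpha)>x'(i,\alpha)$ for some track $i$ and some $\alpha$ of length $j$.

Form a labelled system that takes the propositions and labels of the states in the block from $T_x$, and everything else from $T_{x'}$.

The only states outside the block that its records mention are hubs ending in $\tau$. Their descriptions agree in the two systems. In the transition format, the other records mention no state of the block. In the successor format they mention only its forks, whose descriptions also agree.

The new input therefore coincides with that for $x$ on the records of the block, and with that for $x'$ elsewhere. The memory contents agree at the borders, so the two runs splice into an accepting run. But the forward link $(i,\alpha\tau,j)$ now has a larger number than its backward link. By Lemma 4 this contradicts correctness. ∎

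*Proof (of Theorem 3).* Choose the table uniformly at random, and write $\mathrm H$ for Shannon entropy. The parts $x_1,\dots,x_h$ are independent, and

$$\mathrm H(x_j)=\ell\,(g-1)g^{j-1}\log K\ \ge\ \tfrac12\,g^j\ell\log K .$$

For $0\le j\le h$ put

$$\eta_j=g^{-j}\max_{\tau\in\Gamma^{h-j}}\mathrm H(\Lambda_\tau\mid x_1,\dots,x_j).$$

Then $\eta_0\le b$ and $\eta_h\ge0$.

Let $j\ge1$ and $\tau\in\Gamma^{h-j}$. The tuple $\Lambda_\tau$ is made up of the $g$ tuples $\Lambda_{c\tau}$ with $c\in\Gamma$. Subadditivity gives

$$\mathrm H(\Lambda_\tau\mid x_1,\dots,x_{j-1})\le g^j\eta_{j-1}.$$

Conditioning further on $x_j$ lowers the left side by

$$\mathrm H(x_j)-\mathrm H(x_j\mid\Lambda_\tau,x_1,\dots,x_{j-1}).$$

This amount is nonnegative, and by Lemma 5 it is at least $\mathrm H(x_j)-\mathrm H(B_\tau)$.

Let $\theta=0$ in the transition format and $\theta=1$ in the successor format. Then $\mathrm H(B_\tau)\le2\rho M+\theta g^{j-1}b$, and so

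$$\eta_{j-1}-\eta_j\ \ge\ \max\Bigl\{0,\ \tfrac12\ell\log K-\frac{2\rho M}{g^j}-\frac{\theta b}{g}\Bigr\}.$$

At least $h-\log_g(8\rho M)$ levels satisfy $g^j\ge8\rho M$. At those levels $2\rho M/g^j\le\frac14\ell\log K$. Summing over $j$ yields

$$\Bigl(1+\frac{\theta h}{g}\Bigr)\,b\ \ge\ \tfrac14\bigl(h-\log_g(8\rho M)\bigr)\,\ell\log K. \tag{2}$$

Take $g=2$ in the transition format and $g=\lceil\log n\rceil$ in the successor format. In both cases put

$$h=\Bigl\lfloor\log_g\frac{n}{7\ell\log n}\Bigr\rfloor,\qquad K=\Bigl\lfloor\frac{\ell}{\log n}\Bigr\rfloor .$$

Then $h\le\log n$. Hence $hK\le\ell$, the systems have at most $n$ states, and $\theta h/g\le1$. For large $n$, the assumption $\ell\ge\log^2n$ gives $\log K\ge\frac13\log\ell$. The assumption $\ell\rho M\le n^{1-\varepsilon}$ gives

$$h-\log_g(8\rho M)\ \ge\ \log_g\frac{n^{\varepsilon}}{56\log n}-1\ \ge\ \frac{\varepsilon\log n}{2\log g}.$$

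Substituting into (2), we obtain $b\ge\varepsilon\,\ell\log n\log\ell/(48\log g)$. This proves both bounds. ∎
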